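\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[margin=1.2in]{geometry}

\newtheorem*{main}{Main Theorem}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{exmp}[thm]{Example}

\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\lL}{\mathcal L}
\newcommand{\N}{\mathbb N}
\newcommand{\QE}{\mathsf Q^{\ge}}
\newcommand{\QF}{\mathsf Q^{>}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\sm}{\setminus}
\newcommand{\fm}[1]{\mathrm{#1}}
\newcommand{\Part}[2]{\par\medskip\noindent\textit{Part #1} (#2). }

\title{Validity and Satisfiability in Monadic Probability Logic\\
with Equality and Rational Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
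\maketitle

\begin{abstract}
In the $\epsilon$-logic of Terwijn and Kuyper, models carry a probability
measure and $\forall x$ is read as ``for a set of $x$ of measure at least
$1-\epsilon$.'' For rational $\epsilon\in(0,1)$, Yang proved that
satisfiability and validity are decidable in monadic relational languages
without equality. He left open the complexity of the logic over countable
models. We determine what happens, for the same $\epsilon$, when equality is
added to a monadic language.

With equality and no other symbol, validity is $\Pi^0_1$-complete over finite,
countable, and arbitrary models. Satisfiability is $\Sigma^0_1$-complete over
finite and over countable models, but decidable over arbitrary models.

With equality and $s\ge1$ unary predicates, satisfiability over finite,
countable, and arbitrary models is respectively $\Sigma^0_1$-, $\Sigma^1_1$-,
and $\Pi^0_1$-complete. Validity is $\Pi^0_1$-complete over finite models and,
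provided $\epsilon\le1-2^{-s}$, $\Pi^1_1$-complete over countable and over
arbitrary models. In particular, for languages that may contain equality, the
general countable problems are $\Sigma^1_1$- and $\Pi^1_1$-complete for every
rational $\epsilon\in(0,1)$.
\end{abstract}

\section{Introduction}

A learner who draws random samples can become certain that an object with some
property exists, but can confirm a universal statement only up to an error.
Logics suited to such reasoning include the robust logics of Valiant
\cite{valiant} and the logics with probability quantifiers of Keisler
\cite{keisler}. The $\epsilon$-logic introduced by Terwijn \cite{terwijn} and
developed with Kuyper \cite{kt} builds the asymmetry into first order
semantics: $\exists$ is classical, while $\forall$ tolerates a set of
exceptions of measure $\epsilon$. Following Yang \cite{yang}, we call it
$\epsilon$E-logic.

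Table~\ref{tbl:known} collects the known bounds for rational
$\epsilon\in(0,1)$. A tuple lists the numbers of unary, binary, and ternary
predicates used in the lower bound. The last column is due to Kuyper
\cite{kuyper-sat,kuyper-val} and the rest to Yang \cite{yang}.

\begin{table}[h]
\centering
\begin{tabular}{c|ccc}
\hline\hline
& finite & countable & unrestricted\\ \hline
satisfiability & $\Sigma^0_1$-complete $\langle\omega,3\rangle$ & open &
$\Sigma^1_1$-complete $\langle\omega,6,2\rangle$\\
validity & $\Pi^0_1$-complete $\langle\omega,1\rangle$ &
$\Sigma^0_1$-hard $\langle\omega,1\rangle$ &
$\Pi^1_1$-hard $\langle\omega,3,2\rangle$\\
\hline\hline
\end{tabular}
\caption{Earlier results on $\epsilon$E-logic}\label{tbl:known}
\end{table}

In the other direction, Yang \cite[\S3.2]{yang} showed that all six problems are
decidable if the language consists of unary predicates and has no equality. He
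asked for the complexity of the countable problems, and for the extent to which
the languages in Table~\ref{tbl:known} can be reduced
\cite[\S\S4.1--4.2]{yang}.

Classical monadic logic remains decidable when equality is added, so one might
expect the same of $\epsilon$E-logic. We show that decidability fails even if
no predicate is present. For $0\le s\le\omega$, let $\lL_s$ be the language
with equality and $s$ unary predicates.

\begin{main}
Let $\epsilon\in(0,1)$ be rational. The $\epsilon$E-satisfiability and
$\epsilon$E-validity problems for $\lL_s$ have the complexities in
Table~\ref{tbl:new}. The two entries marked $\dagger$ assume that $s=\omega$
or $\epsilon\le1-2^{-s}$.
\end{main}

\begin{table}[h]
\centering
\begin{tabular}{cc|ccc}
\hline\hline
& & finite & countable & unrestricted\\ \hline
$s=0$ & satisfiability & $\Sigma^0_1$-complete & $\Sigma^0_1$-complete & decidable\\
& validity & $\Pi^0_1$-complete & $\Pi^0_1$-complete & $\Pi^0_1$-complete\\ \hline
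$s\ge1$ & satisfiability & $\Sigma^0_1$-complete & $\Sigma^1_1$-complete &
$\Pi^0_1$-complete\\
& validity & $\Pi^0_1$-complete & $\Pi^1_1$-complete$^\dagger$ &
$\Pi^1_1$-complete$^\dagger$\\
\hline\hline
\end{tabular}
\caption{Results of this paper: equality and $s$ unary predicates}\label{tbl:new}
\end{table}

For $\epsilon\le1/2$ the assumption always holds, so the classification is
complete. Over finite models, equality alone is already as hard as the whole
logic. Over countable models, one predicate takes satisfiability from
$\Sigma^0_1$ to $\Sigma^1_1$.

The countable upper bounds hold for all computable languages. Hence the general
countable problems, in which equality is allowed as in \cite{yang}, are
$\Sigma^1_1$- and $\Pi^1_1$-complete for every rational $\epsilon\in(0,1)$.
This rules out the possibility, raised in \cite[\S4.1]{yang}, that countable
satisfiability is $\Pi^0_1$-complete. All our lower bounds use equality, so
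they do not replace the equality-free bounds of Table~\ref{tbl:known}.

The closest earlier result is that of Abadi and Halpern \cite{ah}. Their logic
of probability on the domain is decidable with unary predicates, and at least
as hard as second order arithmetic with equality alone. The idea of storing
information in the weights of points is theirs. Their logic, however, has
classical negation, arithmetic on probabilities, and quantifiers over the
reals. We have one fixed threshold, used only positively, and the upper bounds
in Table~\ref{tbl:new} show that their level of complexity is out of reach
here.

We also borrow several devices. Cutting a model into equal blocks comes from
the inter-reductions of Kuyper and Terwijn \cite{kt,kuyper-val}. Chains of
halving weights appear in \cite{kuyper-sat,yang}. Coding a recurring
computation by a set of numbers is in the spirit of \cite{alur,halpern}. The
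compactness used in Section~\ref{ssec:compact} is that of Kingman's space of
ranked masses \cite{kingman}.

Section~\ref{sec:logics} describes monadic models and develops two tools:
frames, and a way of naming points in the dual logic, which lacks a classical
$\exists$. Sections~\ref{ssec:fmp} and~\ref{ssec:compact} prove the two main
upper bounds. Section~\ref{ssec:pure} encodes finite graphs using equality
alone. Sections~\ref{ssec:csat} and~\ref{ssec:cval} encode counter machines
using unary predicates. Section~\ref{sec:future} lists what remains open.

\subsection{Notation and Prerequisites}

Hardness refers to computable many-one reductions. We use a tuple $\vec a$ also
for the set of its entries. We rely on two standard results.

\begin{prop}[Trakhtenbrot's theorem for graphs; see \cite{ef}]\label{trakh}
It is $\Sigma^0_1$-hard to decide whether a first order sentence holds in some
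finite nonempty simple graph.
\end{prop}

A \emph{counter machine} has states $1,\dots,S$ and finitely many transitions.
A transition specifies a source state $i$, a target state $i'$, and, for each
of two counters, a test (``zero'' or ``positive'') and a change
$\beta_j\in\{-1,0,1\}$. The change $-1$ is allowed only with the test
``positive.'' Several transitions may apply to a configuration $(i,b_1,b_2)$.
A run starts from $(1,0,0)$ at time $1$. It is \emph{recurring} if it visits
state $1$ infinitely often.

\begin{prop}[Minsky \cite{minsky}; Alur and Henzinger \cite{alur}]\label{machines}
It is $\Pi^0_1$-hard to decide whether a counter machine has an infinite run,
and $\Sigma^1_1$-hard to decide whether it has a recurring run.
\end{prop}

\section{Probability Logics with Equality}\label{sec:logics}

\subsection{E-logic and F-logic}

The $\epsilon$E-truth of a formula is evaluated by pushing negations down to
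atomic formulas and then reading $\forall$ probabilistically. Yang's dual
$\epsilon$F-logic declares $\phi$ true when $\neg\phi$ is not $\epsilon$E-true.
We give the probabilistic quantifiers their own symbols, so that $\forall$ and
$\exists$ keep their classical meanings.

\begin{defn}
Fix a rational \emph{threshold} $t\in(0,1)$. The formulas $\QE x\,\psi$ and
$\QF x\,\psi$ say that $\{x:\psi\}$ has measure $\ge t$ and $>t$ respectively.
\textbf{E-formulas} are built from quantifier-free formulas with
$\land,\lor,\exists,\QE$. \textbf{F-formulas} are built from them with
$\land,\lor,\forall,\QF$.
\end{defn}

Over each class of models, $\epsilon$E-satisfiability is the satisfiability
problem for E-sentences with $t=1-\epsilon$. The complement of
$\epsilon$E-validity is, by negating the input, the satisfiability problem for
F-sentences with $t=\epsilon$. We work with these two problems throughout.

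If a set $S$ is given by a formula, we abbreviate $\QE y\,(y\in S)$ to
$\QE(S)$, and likewise for $\QF$. Only quantifier-free sets will ever be
subtracted in such expressions.

\subsection{Monadic Models}

A \emph{model} is a structure $\M$ with a probability measure $\D$ on its
universe $M$ such that the relations, and the sets definable with parameters,
are measurable \cite[Def.~2.1.2]{yang}. Because we have equality, singletons
are measurable. A sentence mentions finitely many predicates and our upper
bounds are uniform in $s$, so we assume that $s$ is finite.

The predicates divide $M$ into $K=2^s$ \emph{colors}. The \emph{weight} of a
point is $w(a)=\D(\{a\})$, and we also write $w(X)=\D(X)$ for finite $X$. A
point is an \emph{atom} if its weight is positive and is \emph{null} otherwise.
The \emph{diffuse mass} of a color is the measure of its set of null points.
Distinct points with the same color and weight are \emph{twins}.

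By induction on formulas, exchanging two twins preserves truth. A set defined
with parameters $\vec a$ therefore contains all or none of the null points of a
given color outside $\vec a$. Such a set is measurable, whatever the threshold.
So for $\lL_s$, validity coincides with the ``normal'' validity of
\cite{kuyper-val,yang}.

The \emph{profile} of a model records, for each color, the weights of its atoms
with multiplicity, its number of null points in $\N\cup\{\infty\}$, and its
diffuse mass. Any such data of total mass $1$ are realized, as long as colors
with finitely many null points have diffuse mass $0$: use intervals with
Lebesgue measure for the diffuse parts.

Truth depends only on the profile. Indeed, it can be evaluated in the countable
\emph{skeleton}, obtained by keeping just countably many null points in each
color that has infinitely many. There a definable set is charged the weights of
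its atoms, plus the diffuse mass of each color of which it contains infinitely
many null points.

\begin{prop}\label{easy}
For E-sentences and for F-sentences of $\lL_s$:
\begin{enumerate}[label=(\alph*)]
\item satisfiability in a finite model, and in a model with finitely many
atoms, are $\Sigma^0_1$;
\item countable and unrestricted satisfiability are $\Sigma^1_1$.
\end{enumerate}
The bound for countable satisfiability holds in every computable language.
\end{prop}

\begin{proof}
(a) We use linear programming, as in \cite[\S3.2]{yang}. Fix the finite number
of atoms and the number of null points of each color, and treat the weights and
diffuse masses as unknowns. Up to exchanges of null twins there are finitely
many tuples of each length. The measure of a definable set is a sum of
unknowns. By induction, the truth of a formula at a tuple is effectively a
Boolean combination of rational linear inequalities, and feasibility of such a
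condition is decidable. Now enumerate the possible numbers of points.

(b) Guess a profile and a truth assignment to the formulas with parameters in
its skeleton. The inductive clauses for truth are arithmetical conditions on
these data. For a countable model of any language, guess the structure and a
weight for each point instead. This suffices because the measure of a countable
model extends to all subsets without affecting truth
\cite[Prop.~2.3.4]{yang}.
\end{proof}

\subsection{Examples and Frames}

\begin{exmp}
Let $t=1/2$. The sentence
$$\exists a\,\bigl[\QE x\,(x=a)\land
\QE x\,\bigl(x\ne a\land\QE y\,(y\ne a\land y\ne x)\bigr)\bigr]$$
says that one point has weight $1/2$ and the remaining mass is diffuse. It is
satisfiable, but has no countable model.
\end{exmp}

\begin{exmp}
Suppose $\D(B)=t$, $x\in B$, and $y\notin B$. Then
$\QE((B\sm\{x\})\cup\{y\})$ says that $w(y)\ge w(x)$.
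\end{exmp}

Thus a set of measure exactly $t$ lets us compare weights. We obtain such sets
as follows. Write $t=p/q$, not necessarily in lowest terms.

\begin{defn}
A \textbf{frame} is a tuple $\vec a$ of distinct \emph{named} points together
with a partition of $M$ into \emph{blocks} indexed by $\mathbb Z/q\mathbb Z$,
each defined by a quantifier-free formula over $\vec a$. An \textbf{arc} is a
union of $p$ consecutive blocks. The \textbf{excess} of an arc $B$ is
$\ex(B)=\D(B)-t$.
\end{defn}

Each block lies in $p$ of the $q$ arcs, so
\begin{equation}\label{zero}
\sum_B\ex(B)=0.
\end{equation}
Since $0<p<q$, different blocks lie in different sets of $p$ arcs. So for any
two blocks, some arc contains the first and misses the second.

Let $\fm{Bal}(\vec a)$ be the conjunction of $\QE(B)$ over \emph{all} unions
$B$ of $p$ blocks. These unions have average measure $t$, so $\fm{Bal}$ forces
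each to have measure $t$. Comparing unions that differ in one block, we see
that $\fm{Bal}$ holds iff every block has measure $1/q$.

\subsection{Naming Points in F-logic}

An E-sentence can introduce a frame by $\exists\vec a$. An F-sentence can only
assert that witnesses form a large set. The next lemma provides a substitute
for $\exists$ that is sound in all models and complete in nearly uniform ones.

\begin{lma}[naming]\label{naming}
Let $u\in\N$, let $N>q(u+1)$ be a multiple of $q$, and put $r=p(u+1)+1$. Call a
point \emph{heavy} if its weight exceeds $1/(N+1)$. From an F-formula
$\psi(\vec x)$ one can compute an F-sentence $\fm{Name}(\psi)$ such that:
\begin{enumerate}[label=(\alph*)]
\item In every model of $\fm{Name}(\psi)$, some tuple satisfies $\psi$.
\item Suppose that a model has at least $N-u$ heavy points, and that $\psi$
holds at a tuple $\vec a$ of distinct heavy points, each having at least $r$
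twins outside $\vec a$. Then $\fm{Name}(\psi)$ holds.
\end{enumerate}
\end{lma}

\begin{proof}
Put $N'=N-q(u+1)$, $m=(1-t)N'$, and $n=tN'$. These are positive integers. For
an F-formula $\chi(x)$, possibly with parameters, let $\exists^*x\,\chi$ be
$$\forall z_1\cdots\forall z_m\,\QF y_0\cdots\QF y_n
\Bigl[\bigvee_i\chi(y_i)\ \lor\
\Bigl(\bigwedge_{i,j}y_i\ne z_j\land\bigvee_{i<j}y_i=y_j\Bigr)\Bigr].$$
Let $\fm{Name}(\psi)$ bind all the variables $\vec x$ by $\exists^*$.

(a) Suppose that $\exists^*x\,\chi$ holds but no point satisfies $\chi$. Let
$\vec z$ list $m$ heaviest atoms, or include all atoms if there are fewer than
$m$. Choose $y_0,\dots,y_n$ in turn, each from the set of measure $>t$ provided
by its quantifier. Every member of such a set extends to a tuple satisfying the
bracket, so these sets miss $\vec z$. Hence $w(\vec z)<1-t$, and every point
outside $\vec z$ has weight at most $(1-t)/m=1/N'$. Any $n$ such points weigh
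at most $t$ together. We can therefore choose $y_0,\dots,y_n$ distinct, which
falsifies the bracket. So $\exists^*x\,\chi$ implies $\exists x\,\chi$.

(b) We first show that $\exists^*x\,\chi$ holds whenever $\chi$ holds on a set
$W$ of $r$ heavy points. Given $\vec z$, the number of heavy points outside
$W\cup\vec z$ is at least
$$N-u-r-m=n+(q-p-1)(u+1)\ge n.$$
Let $Y$ consist of $n$ of them. Then $W\cup Y$ has $n+r=tN+1$ points, so its
measure exceeds $(tN+1)/(N+1)>t$. A tuple $y_0,\dots,y_n$ from $W\cup Y$ either
meets $W$, or misses $\vec z$ and has a repetition. This proves the assertion.

Now restore the quantifiers of $\fm{Name}(\psi)$ from the inside out. At each
step $a_i$ is a witness, and hence so are its $r$ twins outside $\vec a$.
\end{proof}

\section{Validities and Satisfiabilities}

\subsection{Pure Equality: Finitely Many Atoms Suffice}\label{ssec:fmp}

Without predicates, a formula cannot separate the very light atoms of a model
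from one another, and this limits what it can say about them.

\begin{thm}\label{fmp}
A satisfiable E- or F-sentence of $\lL_0$ has a model with finitely many atoms.
If it has a countable model, then it has a finite model. Consequently finite,
countable, and unrestricted satisfiability of these sentences are all
$\Sigma^0_1$.
\end{thm}

\begin{proof}
Let $\phi$ have $k$ variables and hold in $\M$. For $\rho>0$, call a point
$\rho$-\emph{large} if its weight is at least $\rho$, and $\rho$-\emph{small}
if its weight lies in $(0,\rho)$. A $\rho$-\emph{variant} is a model that
agrees with $\M$ on
\begin{itemize}
\item the $\rho$-large points and their weights,
\item the diffuse mass, and
\item the number of $\rho$-small points and the number of null points, where
all cardinalities $\ge k$ count as equal.
\end{itemize}
The $\rho$-small points then have the same total mass in all $\rho$-variants.
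The $\rho$-\emph{type} of a tuple records its equalities and, for each entry,
which $\rho$-large point it is, or that it is $\rho$-small, or that it is null.
There are finitely many $\rho$-types of each length.

We claim that for each subformula $\psi$ there is $\rho>0$ such that the truth
of $\psi(\vec a)$ in a $\rho$-variant depends only on the $\rho$-type of
$\vec a$, and not on the variant. This property persists when $\rho$ decreases,
so quantifier-free formulas and connectives are immediate. So are $\exists$ and
$\forall$, since tuples of length $<k$ with the same type have one-point
extensions of the same types.

Let $\psi$ be $\QE y\,\chi$ or $\QF y\,\chi$, and let $\rho$ work for $\chi$.
Consider a tuple $\vec a$ of $\rho$-type $\tau$ in a $\rho$-variant, and put
$S=\{b:\chi(\vec a,b)\}$. The large points of $S$ and the measure of its null
points are determined by $\tau$. The small points of $S$ form either a set
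$X\subseteq\vec a$ of small points, or the complement of such a set among the
small points. The type $\tau$ determines the alternative and the positions of
$X$ in $\vec a$. Thus $\D(S)=b_\tau\pm w(X)$ for a constant $b_\tau$. The truth
of $\psi(\vec a)$ is therefore determined by $\tau$ and the sign of
$w(X)-c_\tau$, where $c_\tau=\pm(t-b_\tau)$.

Let $\Lambda=\{w(Y):Y\subseteq M,\ |Y|\le k\}$. Only finitely many points weigh
more than any given positive number, so every sequence of weights has a
nonincreasing subsequence. Applying this to $k$ coordinates shows that
$\Lambda$ contains no infinite strictly increasing sequence. Hence there is
$g>0$ such that $\Lambda$ misses $(c_\tau-g,c_\tau)$ for all $\tau$.

Put $\rho'=\min(\rho,g/k)$. In a $\rho'$-variant, split $X$ into its
$\rho'$-large part $X'$ and the rest $X''$. Then $w(X')\in\Lambda$ and
$w(X'')<g$. If $w(X')\ne c_\tau$, then $w(X)-c_\tau$ has the same sign as
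$w(X')-c_\tau$. If $w(X')=c_\tau$, it is zero or positive according as $X''$ is
empty or not. The $\rho'$-type determines all of this, which proves the claim.

Take $\rho$ for $\phi$. If there are infinitely many $\rho$-small points,
replace them by sufficiently many, but finitely many, points of equal weight
with the same total mass. If the diffuse mass is $0$, as it is in a countable
model, also discard all null points beyond the first $k$. The result is a
$\rho$-variant, so it satisfies $\phi$. The last assertion follows from
Proposition~\ref{easy}(a).
\end{proof}

\subsection{Unrestricted $\epsilon$E-satisfiability}\label{ssec:compact}

We show that E-truth passes to limits in which light atoms dissolve into
diffuse mass. Fix an E-sentence $\phi$ of $\lL_s$ with $k$ variables, and let
$\psi$ range over its subformulas. Write $\models^v$ for truth at a real
threshold $v$. Lowering $v$ preserves truth.

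Adding a null set of new points also preserves the truth of E-formulas, by
induction. We may therefore assume in this subsection that all models are
\emph{padded}: each color has infinitely many null points.

Models $\M,\M'$ are $\delta$-\emph{close} if there is a color-preserving
bijection $h$ between finite sets $F\subseteq M$ and $F'\subseteq M'$ such that
all points outside $F$ and $F'$ have weight at most $\delta$, and
$$\sum_{a\in F}|w(a)-w'(h(a))|+
\sum_{\text{colors }c}|\D(c\sm F)-\D'(c\sm F')|\le\delta.$$
Tuples $\vec a,\vec a'$ \emph{match} if they have the same colors and
equalities, and for each $i$ either $h(a_i)=a'_i$, or $a_i\notin F$ and
$a_i'\notin F'$.

\begin{lma}\label{close}
If $\M,\M'$ are $\delta$-close, $\vec a,\vec a'$ match, and
$\M\models^v\psi(\vec a)$, then $\M'\models^{v-(2k+1)\delta}\psi(\vec a')$.
\end{lma}

\begin{proof}
Use induction on $\psi$, with both thresholds fixed. By padding, every
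one-point extension of $\vec a$ matches an extension of $\vec a'$. So only the
case $\psi=\QE y\,\chi$ needs an argument.

Let $S,S'$ be the sets defined by $\chi$ in the two models, at their respective
thresholds. Let $C$ be the set of colors that meet $S\sm(F\cup\vec a)$. Then
$$v\le\D(S)\le w(S\cap F)+\sum_{c\in C}\D(c\sm F)+k\delta.$$
By induction, $S'$ contains $h(S\cap F)$ and every point outside
$F'\cup\vec a'$ whose color is in $C$. Hence
\[\D'(S')\ge w(S\cap F)+\sum_{c\in C}\D(c\sm F)-\delta-k\delta
\ge v-(2k+1)\delta.\qedhere\]
\end{proof}

\begin{lma}\label{closed}
If $\M\models^v\psi(\vec a)$ for all $v<t$, then $\M\models^t\psi(\vec a)$.
\end{lma}

\begin{proof}
Use induction on $\psi$. Connectives follow from monotonicity in $v$. For
$\QE y\,\chi$, the sets defined by $\chi$ at thresholds $t-1/j$ decrease with
$j$. Their intersection has measure at least $t$, and by induction its points
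satisfy $\chi$ at threshold $t$.

For $\exists y\,\chi$, choose a witness $b_j$ at threshold $t-1/j$. It suffices
to find one point that is a witness at all $v<t$. A point that occurs
infinitely often among the $b_j$ will do. If there is none, pass to a
subsequence of distinct points of one color, and let $b\notin\vec a$ be a null
point of that color. Given $\delta>0$, the model is $\delta$-close to itself
through the identity on $F=\vec a\cup\{a:w(a)>\delta\}$. For large $j$, the
tuple $(\vec a,b_j)$ matches $(\vec a,b)$. By Lemma~\ref{close}, $b$ is a
witness at all $v<t$.
\end{proof}

\begin{thm}\label{compact}
Unrestricted satisfiability of E-sentences of $\lL_s$ is $\Pi^0_1$. For $s=0$
it is decidable.
\end{thm}

\begin{proof}
Let $G_j$ be the finite set of padded profiles with at most $j$ atoms in which
all weights and diffuse masses are multiples of $1/(j(j+K))$. We claim that
$\phi$ is satisfiable iff, for every $j\ge1$, some member of $G_j$ satisfies
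$\phi$ at threshold $t-(2k+1)/j$. For each $j$ this is decidable, as in
Proposition~\ref{easy}(a).

Suppose that $\M$ satisfies $\phi$, and let $F=\{a:w(a)>1/j\}$. Round each of
the at most $j+K$ numbers $w(a)$, for $a\in F$, and $\D(c\sm F)$ up or down to
a multiple of $1/(j(j+K))$, keeping their sum equal to $1$. Use the rounded
values as weights and diffuse masses respectively. This gives a member of $G_j$
that is $(1/j)$-close to $\M$, and Lemma~\ref{close} applies.

Conversely, let $\M_j$ realize a suitable member of $G_j$ for every $j$. List
the atoms of color $c$ by nonincreasing weight, followed by null points, and
let $w^j_{c,i}$ be the weight of the $i$th point. Points in position $i$ or
later weigh at most $1/i$. Pass to a subsequence along which each $w^j_{c,i}$
converges to some $w_{c,i}$, and the measure of each color $c$ converges to
some $m_c$.

Let $\M$ be a padded model with weights $w_{c,i}$ and diffuse masses
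$m_c-\sum_iw_{c,i}$, which are nonnegative by Fatou's lemma. Given $\delta>0$,
match the first $\lceil1/\delta\rceil$ points in each color. This shows that
$\M_j$ is $\delta$-close to $\M$ for all large $j$ in the subsequence. By
Lemmas~\ref{close} and~\ref{closed}, $\M$ satisfies $\phi$.

For $s=0$ the problem is also $\Sigma^0_1$ by Theorem~\ref{fmp}, so it is
decidable.
\end{proof}

\subsection{Pure Equality: Hardness}\label{ssec:pure}

A frame will allow us to compare the weight of a few points with one constant.
We first show that such comparisons can encode any finite graph. For a finite
weighted set and a number $\gamma$, the \emph{threshold relation} is
$$T(x_1,x_2,x_3,x_4)\iff w(\{x_1,x_2,x_3,x_4\})\ge\gamma.$$
We write $T$ with fewer arguments by repeating the last one.

\begin{lma}\label{graphs}
From a sentence $\theta$ about graphs one can compute a first order sentence
$\theta^*$ over $\{T,=\}$, in negation normal form, such that:
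\begin{enumerate}[label=(\alph*)]
\item If $\theta^*$ holds in any finite structure, then $\theta$ holds in a
finite nonempty simple graph.
\item If $\theta$ holds in such a graph, then there are an integer $\gamma$ and
a finite set $R^\circ$ with weights in $\{1,\dots,\gamma-1\}$, including at
least $\gamma+4$ points of weight $1$, with the following property. Add any
finite number (possibly zero) of points of weight greater than $\gamma$, and
let $T$ be the threshold relation. Then $\theta^*$ holds. Moreover, whenever an
existential subformula of $\theta^*$ holds at a tuple, its set of witnesses has
weight at least $\gamma$.
\end{enumerate}
\end{lma}

\begin{proof}
Restrict all variables below to $\{x:\neg T(x)\}$, which excludes the added
points. Define
\begin{align*}
\fm{Big}(x)&:=\exists y\,T(x,y),\\
V(x)&:=\neg\fm{Big}(x)\land\exists y\exists e\,[\neg\fm{Big}(y)\land T(x,y,e)],\\
\fm{Unit}(x)&:=\neg\fm{Big}(x)\land\neg V(x),\\
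x\approx x'&:=\forall y\forall e\,[V(y)\land\fm{Big}(e)\land y\ne x\land y\ne x'
\to(T(x,y,e)\leftrightarrow T(x',y,e))],\\
G(x,y)&:=\exists e\exists z\,[\fm{Big}(e)\land\fm{Unit}(z)\land
\neg T(x,y,e)\land T(x,y,e,z)].
\end{align*}
Let $\theta^*$ say that $\approx$ is an equivalence relation on the nonempty
set $V$, that $G$ induces a simple graph on $V/{\approx}$, and that this graph
satisfies $\theta$. Then (a) is clear.

Put $\theta^*$ in negation normal form. Working from the inside out, replace
each subformula $\exists x\,\psi(x,\vec y)$ by the equivalent
$\bigvee_i\psi(y_i,\vec y)\lor\exists x\,(x\notin\vec y\land\psi)$. Let $k\ge4$
bound the number of variables in the result.

For (b), let the graph have vertices $1,\dots,n$. Put $A=2^{n+5}$ and
$\gamma=5A+1$. Let $R^\circ$ have $\gamma+k$ points of each of the following
weights:
\begin{center}
\begin{tabular}{ll}
unit & $1$\\
vertex $i$ & $A+2^i$\\
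gauge for vertex $i$ & $3A-2^{i+1}+1$\\
edge $\{i,j\}$ & $3A-2^i-2^j$
\end{tabular}
\end{center}
Two points reach weight $\gamma$ iff each is a gauge or an edge, so $\fm{Big}$
defines the gauges and edges. Two copies of vertex $i$ and its gauge weigh
exactly $\gamma$. A unit, a point that is not big, and any third point weigh
less. So $V$ defines the vertices and $\fm{Unit}$ the units.

Twin vertices satisfy $\approx$. If $x,x'$ are copies of vertices $i>i'$, then
a twin of $x$ and the gauge for $i$ show that $x\not\approx x'$.

Finally, for copies $x,y$ of vertices $i,j$, the formula $G(x,y)$ says that
$w(\{x,y,e\})=5A$ for some big $e$. This requires $x\ne y$, and parity excludes
gauges. By uniqueness of binary expansions, it holds iff $\{i,j\}$ is an edge.
Hence $\theta^*$ holds.

A witness to an existential subformula lies outside the parameters. Either it
is an added point, or it is one of at least $\gamma$ points of equal weight
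outside the parameters, all of which are witnesses. In both cases the witnesses
weigh at least $\gamma$.
\end{proof}

\begin{thm}\label{pure}
For every rational $t\in(0,1)$, the following problems for $\lL_0$ are
$\Sigma^0_1$-hard: finite and countable satisfiability of E-sentences, and
finite, countable, and unrestricted satisfiability of F-sentences.
\end{thm}

\begin{proof}
We reduce from Proposition~\ref{trakh}. Write $t=p/q$ in lowest terms.

\Part{1}{The frames}
In both logics, block $0$ is the set $R$ of unnamed points. In E-logic, block
$1$ consists of two named points, one of which we call $d$. Every other block
is one named point. In F-logic we use Lemma~\ref{naming} with $u=0$, $r=p+1$,
and $N=q\ell$, where $\ell=qr$. Every block other than $R$ consists of $\ell$
named points.

Let $B_0$ be an arc that contains block $0$ and misses block $1$. Let $B_1$ be
an arc that contains block $1$ and misses block $0$.

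\Part{2}{The encoding sentences}
We translate the subformulas of $\theta^*$, leaving equalities, their
negations, and connectives unchanged. Put
$\fm{Le}(X):=\QE((B_0\sm X)\cup\{d\})$ and $B_1^-:=B_1\sm\{d\}$. Below, $X$ is
the set of arguments of $T$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|l|l}
formula & E-translation & F-translation\\ \hline
$T(\vec x)$ & $\QE(B_1^-\cup X)$ & $\QF(B_1\cup X)$\\
$\neg T(\vec x)$ & $\QE(B_1^-\cup\{y\in R\sm X:\fm{Le}(X\cup\{y\})\})$ &
$\QF(B_0\sm X)$\\
$\exists x\,\psi$ & $\QE(B_1^-\cup\{x\in R:\psi^E\})$ &
$\QF(B_1\cup\{x\in R:\psi^F\})$\\
$\forall x\,\psi$ & $\QE((B_0\sm R)\cup\{x\in R:\psi^E\})$ &
$\forall x\,(x\notin R\lor\psi^F)$
\end{tabular}
\end{center}
With $B$ ranging over arcs, the sentences are
\begin{align*}
\Psi_E&:=\exists\vec a\,\bigl[\vec a\text{ distinct}\land\fm{Bal}\land
\QE\bigl((B_0\sm R)\cup\{x\in R:\fm{Le}(\{x\})\}\bigr)\land(\theta^*)^E\bigr],\\
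\Psi_F&:=\fm{Name}\Bigl(\vec a\text{ distinct}\land
\bigwedge_{B\ne B_1}\QF(B)\land
\forall x\bigl(x\notin R\lor\fm{Pos}(x)\bigr)\land(\theta^*)^F\Bigr),
\end{align*}
where $\fm{Pos}(x)$ is the F-translation of the first order formula
$$\pi(x):=\exists y_1\exists y_2\exists y_3\,
[\neg T(y_1,y_2,y_3)\land T(y_1,y_2,y_3,x)].$$
The conjunct containing $\fm{Pos}$ serves to exclude null points.

We assume without loss of generality that $\theta$ implies the existence of an
edge. This is harmless because satisfiability in finite edgeless graphs is
decidable. We also assume that $\pi$ has been rewritten as in the proof of
Lemma~\ref{graphs}, and that $k$ there bounds its number of variables too. The
assertion about witnesses then applies to $\pi$.

\Part{3}{From a model to a graph}
Suppose that $\Psi_E$ has a countable model. By Theorem~\ref{fmp} it has a
finite one. All blocks have measure $1/q$. With $\gamma_0=w(d)$, the formula
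$\fm{Le}(X)$ says that $w(X)\le\gamma_0$, and $\QE(B_1^-\cup S)$ says that
$\D(S)\ge\gamma_0$, for $X,S\subseteq R$. The third conjunct bounds the weight
of every atom of $R$ by $\gamma_0$, so $\gamma_0>0$.

On the set of atoms of $R$, interpret $T$ by $w(X)\ge\gamma_0$. By induction,
$\psi^E$ implies $\psi$ in this structure. Indeed, the translation of $\exists$
supplies a witness that is an atom. The translation of $\forall$ covers every
atom. The translation of $\neg T$ supplies an atom $y$ with
$w(X)+w(y)\le\gamma_0$. Thus $\theta^*$ has a finite model, and
Lemma~\ref{graphs}(a) applies.

Suppose that $\Psi_F$ has any model. By Theorem~\ref{fmp} it has one with
finitely many atoms. Lemma~\ref{naming}(a) gives a frame. Put
$\gamma_0=\ex(B_0)$ and $\gamma_1=-\ex(B_1)$. Every arc except $B_1$ has
positive excess, so \eqref{zero} gives $0<\gamma_0\le\gamma_1$.

On $R$, interpret $T$ by $w(X)>\gamma_1$. The translations of $T$ and $\neg T$
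say that $w(X)>\gamma_1$ and $w(X)<\gamma_0$ respectively. The translation of
$\exists$ supplies a set of witnesses of measure $>\gamma_1>0$. So $\psi^F$
implies $\psi$. In particular $\pi(x)$ holds for all $x\in R$, which forces
$w(x)>0$. Hence $R$ is a finite model of $\theta^*$, and
Lemma~\ref{graphs}(a) applies again.

\Part{4}{From a graph to a finite model}
Take $R^\circ$ and $\gamma$ as constructed for Lemma~\ref{graphs}(b).

For $\Psi_E$, let $R$ be $R^\circ$ with its weights multiplied by the factor
$\kappa$ that makes $\D(R)=1/q$. Give $d$ weight $\kappa\gamma<1/q$, and choose
the remaining weights so that every block has measure $1/q$. By induction,
$\psi$ implies $\psi^E$. The case of $\exists$ uses the assertion about
witnesses. For $\neg T$, each of the at least $\gamma$ units outside $X$
satisfies $\fm{Le}(X\cup\{y\})$. The remaining conjuncts of $\Psi_E$ are clear.

For $\Psi_F$, let $\kappa>0$ be small. Prescribe the excess
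$\kappa(\gamma-\frac12)$ for $B_0$, and $\kappa/(4q)$ for each arc other than
$B_0,B_1$. Define the excess of $B_1$ by \eqref{zero}. Then
\begin{equation}\label{window}
\kappa(\gamma-1)<\gamma_0\le\gamma_1<\kappa\gamma.
\end{equation}
The linear map from block masses to arc masses is invertible: a vector in its
kernel has period $p$, hence is constant since $\gcd(p,q)=1$, and hence is
zero. So these excesses determine block masses $m_j$. They sum to $1$ and tend
to $1/q$ as $\kappa\to0$.

Give each named point of block $j\ne0$ weight $m_j/\ell$. Let $R$ consist of
\begin{itemize}
\item $R^\circ$, with its weights multiplied by $\kappa$;
\item $r$ points of weight $m_j/\ell$ for each $j\ne0$;
\item $r$ points that share the rest of $m_0$ equally.
\end{itemize}
The model has $N$ points outside $R^\circ$, and their weights tend to $1/N$.
For small $\kappa$ they are heavy and weigh more than $\kappa\gamma$.

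By Lemma~\ref{graphs}(b), $R$ satisfies $\theta^*$ at threshold
$\kappa\gamma$. It also satisfies $\forall x\,\pi(x)$: take copies of an edge
and of its two endpoints, all different from $x$, which together weigh
$\kappa(\gamma-1)$. By \eqref{window} and the assertion about witnesses, $\psi$
implies $\psi^F$ for all subformulas of $\theta^*$ and $\pi$. Every named point
has $r$ twins in $R$, so Lemma~\ref{naming}(b) gives $\Psi_F$.
\end{proof}

\subsection{Countable $\epsilon$E-satisfiability}\label{ssec:csat}

With two colors, arbitrarily light atoms can be weighed against each other. We
store a whole configuration of a counter machine in the binary expansion of one
weight. The construction will be reused for F-logic, so we allow $K=2^s\ge2$
colors, numbered from $0$.

Write $t=p/q$, where $q$ is a multiple of $K$ and $q>K$. Put
$$u=9K,\qquad r=p(u+1)+1,\qquad \ell=r+9,\qquad N=q\ell.$$
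Let $R_i$ be the set of unnamed points of color $i$. In a \emph{colored frame},
block $iq/K$ is $R_i$ for $0\le i<K$, and every other block consists of $\ell$
named points. For $i\ne j$, fix an arc $B_{ij}$ that contains $R_i$ and misses
$R_j$.

\begin{defn}
In a \textbf{weight formula}, the variables $x,y,z$ range over $R_0$ and $e,f$
range over $R_1$. The basic formulas are $x\ne y$, $w(X)\le w(e)$, and
$w(X)\ge w(e)$, where $X$ is the set of values of finitely many
$R_0$-variables. They are combined by $\land$, $\lor$, $\exists$, and the
quantifiers $\forall^+$ and $\exists^+$, which range over atoms only.
\end{defn}

We use the following abbreviations:
\begin{align*}
H(x,y)&:=\exists e\exists y'\exists y''\,[\,y,y',y''\text{ distinct}\land{}\\
&\hspace{5em}w(e)=w(x)=w(\{y,y'\})=w(\{y,y''\})=w(\{y',y''\})\,],\\
y\preceq x&:=\exists e\,[w(y)\le w(e)\le w(x)],\\
y\ll x&:=\exists z\,[H(x,z)\land y\preceq z].
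\end{align*}
In $H$, each of the four quantities is compared with $w(e)$. The three formulas
imply $w(y)=w(x)/2$, $w(y)\le w(x)$, and $w(y)\le w(x)/2$ respectively.

For $d>0$, let $H^d$ be the $d$-fold composite of $H$, and let
$H^{-d}(x,y):=H^d(y,x)$. Put $H^0(x,y):=x\preceq y\land y\preceq x$. From now
on $X=\{x_1,\dots,x_4\}$ and $Y=\{y_1,\dots,y_4\}$.

Fix a counter machine. Given $\lambda_0>0$, put $\lambda_n=2^{-n}\lambda_0$. The
\emph{code} of a configuration $(i,b_1,b_2)$ at time $n\ge1$ is
$$\lambda_n+\lambda_{n+i}+\lambda_{n+i+b_1+1}+\lambda_{n+i+b_1+b_2+2}
\in(\lambda_n,\lambda_{n-1}).$$
A transition $\tau$ from $i$ to $i'$ shifts the four indices by
$$d_1=1,\qquad d_2=1+i'-i,\qquad d_3=d_2+\beta_1,\qquad d_4=d_3+\beta_2.$$
Let $\fm{Test}_j(x,y)$ be $H(x,y)$ if $\tau$ tests counter $j$ for zero, and
$\exists z\,[H(x,z)\land y\ll z]$ otherwise. Define
\begin{multline*}
\fm{Step}_\tau(e):=\exists\vec x\,\exists\vec y\,\exists f\,
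\Bigl[w(X)=w(e)\land w(Y)=w(f)\land H^i(x_1,x_2)\\
\land\fm{Test}_1(x_2,x_3)\land\fm{Test}_2(x_3,x_4)\land
\bigwedge_{j=1}^4H^{d_j}(x_j,y_j)\Bigr].
\end{multline*}
The machine is described by six weight sentences.
\begin{enumerate}[label=(W\arabic*)]
\item $\forall^+x\,\exists y\,H(x,y)$.
\item $\forall^+x\,\forall^+y\,[x\preceq y\lor y\ll x]$.
\item $\exists x_0\,\exists\vec x\,\exists e\,\bigl[(\forall^+y\ y\preceq x_0)\land
\bigwedge_{j=1}^4H(x_{j-1},x_j)\land w(X)=w(e)\bigr]$.
\item $\forall^+e\,\bigl[(\exists x\ w(x)=w(e))\lor\bigvee_\tau\fm{Step}_\tau(e)\bigr]$.
\item $\forall^+e\,\forall^+f\,\bigl[(\exists\vec x\ w(e)=w(X)=w(f))\lor{}$\\
\hspace*{4em}$\exists x\,\bigl(w(e)\le w(x)\le w(f)\lor w(f)\le w(x)\le w(e)\bigr)\bigr]$.
\item $\forall^+x\,\exists^+e\,\fm{Rec}(x,e)$, where
$$\fm{Rec}(x,e):=\exists\vec x\,[w(X)=w(e)\land x_1\preceq x\land H(x_1,x_2)
\land x_3\ll x_2\land x_4\ll x_3].$$
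\end{enumerate}

\begin{lma}\label{sound}
Suppose that $R_0$ contains an atom. If (W1)--(W4) hold, then the machine has
an infinite run. If (W1)--(W6) hold, then it has a recurring run.
\end{lma}

\begin{proof}
Let $\lambda_0$ be the largest weight in $R_0$. By (W1), every $\lambda_n$
occurs as a weight in $R_0$. By (W2), no other positive weight does. By (W3),
the code of $(1,0,0)$ at time $1$ is a weight in $R_1$.

Suppose that $w(e)$ is the code of a configuration at time $n$. It is not a
weight in $R_0$, so (W4) gives $\fm{Step}_\tau(e)$ for some $\tau$. Its
witnesses satisfy $w(x_{j+1})\le w(x_j)/2$. Thus $w(X)$ is a sum of at most
four distinct numbers $\lambda_m$. Finite binary expansions are unique, so no
$x_j$ is null, and $w(x_1),\dots,w(x_4)$ are the four terms of the code in
order. It follows that $\tau$ applies to the configuration, and that $w(f)$ is
the code of its successor at time $n+1$. Repeating this gives an infinite run
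whose codes $C_1,C_2,\dots$ are all weights in $R_1$.

Now assume (W5) and (W6). No weight in $R_0$ lies in
$(\lambda_n,\lambda_{n-1})$. So by (W5), $C_n$ is the only weight in $R_1$ that
lies in this interval. Apply (W6) to a point of weight $\lambda_m$, where
$m\ge1$. The witness $e$ is an atom, so $w(x_1)=\lambda_n$ for some $n\ge m$,
and
$$\lambda_n+\lambda_{n+1}\le w(e)<\lambda_{n-1}.$$
Hence $w(e)=C_n$. A code at time $n$ with state $i\ge2$ is smaller than
$\lambda_n+\lambda_{n+1}$, so the state at time $n$ is $1$. Since $m$ was
arbitrary, the run is recurring.
\end{proof}

\begin{lma}\label{complete}
If the machine has an infinite run, then (W1)--(W5) hold in a colored frame of
a countable model without null points such that:
\begin{enumerate}[label=(\roman*)]
\item every block has measure $1/q$, and every $R_i$ is infinite;
\item $N-u$ points have weight $1/N$, including all named points, and each
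named point has $r$ twins in $R_0$.
\end{enumerate}
If the run is recurring, we can also arrange that
\begin{equation}\label{strong}
\D(\{e\in R_1:\fm{Rec}(x,e)\})\ge w(x)\quad\text{for all }x\in R_0.
\end{equation}
\end{lma}

\begin{proof}
Put $\lambda_0=1/N$. Give the named points color $0$ and weight $\lambda_0$.
Put $r$ points of weight $\lambda_0$ into each $R_i$. Each $R_i$ needs a
further mass of $9\lambda_0$. For $i\ne1$, use nine points of weight
$\lambda_n$ for every $n\ge1$.

Into $R_1$ put one point of weight $\lambda_n$ and one of weight $C_n$ for
every $n\ge1$, where the $C_n$ are the codes of the run. This uses a mass of
less than $3\lambda_0$. If the run is recurring, let $n_1<n_2<\cdots$ be the
times of its visits to state $1$, and put $n_0=0$. Since
$C_{n_j}<\lambda_{n_{j-1}}$, we can add points of weight $C_{n_j}$ whose total
lies between $\lambda_{n_{j-1}}$ and $2\lambda_{n_{j-1}}$. Over all $j$, this
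uses at most $4\lambda_0$. By binary expansion, the remaining mass can be
filled with points of weights $\lambda_n$, $n\ge1$, allowing repetitions.

Properties (i) and (ii) hold by construction. Every $\lambda_n$ occurs at least
three times in $R_0$ and at least once in $R_1$. So $H$, $\preceq$, and $\ll$
are equivalent to the relations between weights that they imply. This gives
(W1)--(W4).

For (W5), every weight in $R_1$ has the form $w(X)$, with repetitions among the
$x_j$ allowed, and some $\lambda_n$ lies weakly between any two different
weights in $R_1$. For \eqref{strong}, let $w(x)=\lambda_m$ and choose $j$ with
$n_{j-1}\le m<n_j$. The points of weight $C_{n_j}$ satisfy $\fm{Rec}(x,e)$, and
together they weigh at least $\lambda_{n_{j-1}}\ge\lambda_m$.
\end{proof}

\begin{thm}\label{csat}
For every rational $t\in(0,1)$, satisfiability of E-sentences of $\lL_1$ is
$\Sigma^1_1$-hard over countable models and $\Pi^0_1$-hard over all models.
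\end{thm}

\begin{proof}
Take $K=2$. Translate weight formulas into E-formulas by relativizing $\exists$
to the appropriate $R_i$ and replacing
\begin{align*}
w(X)\ge w(e)&\quad\text{by}\quad\QE((B_{10}\sm\{e\})\cup X),\\
w(X)\le w(e)&\quad\text{by}\quad\QE((B_{01}\sm X)\cup\{e\}),\\
\forall^+x\,\psi&\quad\text{by}\quad\QE((B_{01}\sm R_0)\cup\{x\in R_0:\psi\}),\\
\forall^+e\,\psi&\quad\text{by}\quad\QE((B_{10}\sm R_1)\cup\{e\in R_1:\psi\}),\\
\exists^+e\,\fm{Rec}(x,e)&\quad\text{by}\quad
\QE((B_{01}\sm\{x\})\cup\{e\in R_1:\fm{Rec}(x,e)\}).
\end{align*}
Assume $\fm{Bal}$. Each of the first four translations implies its original,
and is equivalent to it if there are no null points. The fifth expresses the
inequality in \eqref{strong}. If $x$ is an atom and the model is countable, it
supplies a witness that is an atom.

Block $1$ consists of named points. Choose an arc $B$ that contains it and
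misses $R_0$. Let $\Psi_4$ assert that there is a colored frame satisfying
$\fm{Bal}$, the translations of (W1)--(W4), and
$$\exists x\in R_0\bigwedge_{a\in\text{block }1}\QE((B\sm\{a\})\cup\{x\}).$$
The last conjunct says that $x$ is at least as heavy as each point of block
$1$, so it provides an atom in $R_0$. Define $\Psi_6$ in the same way from
(W1)--(W6).

By Lemmas~\ref{sound} and~\ref{complete}, $\Psi_4$ is satisfiable iff the
machine has an infinite run, and $\Psi_6$ has a countable model iff the machine
has a recurring run. Apply Proposition~\ref{machines}.
\end{proof}

\subsection{Countable and Unrestricted $\epsilon$E-validity}\label{ssec:cval}

To repeat the argument in F-logic, we must force arcs to have measure exactly
$t$ using only strict inequalities. The idea is that an arc of measure below
$t$ bounds the weights in some color away from zero. That bound is large enough
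to absorb the errors in all other arcs, and so to make an infinite descent
possible.

\begin{lma}\label{tight}
Suppose $t\le1-1/K$. There is an F-formula $\fm{Tight}(\vec a)$ that holds in a
colored frame iff every arc has measure $t$ and every $R_i$ is an infinite set
of atoms.
\end{lma}

\begin{proof}
The complement of an arc consists of $q-p\ge q/K$ consecutive blocks. So every
arc misses some $R_i$. For each arc $I$ and each $R_i$ that it misses, put
$j=i+1\bmod K$ and abbreviate
$$\exists^Ix\,\psi:=\QF(I\cup\{x\in R_i:\psi\}).$$
Let $\fm{Tight}$ be the conjunction, over all such pairs $(I,i)$, of
\begin{enumerate}[label=(T\arabic*)]
\item $\forall x\in R_i\ \QF(I\cup\{x\})$;
\item $\exists^Ix\,(x=x)$;
\item $\forall x\in R_i\ \exists^Iy_1\cdots\exists^Iy_q\,
\bigl[\vec y\text{ distinct}\land
\QF\bigl((B_{ij}\sm\vec y)\cup\{e\in R_j:\chi(x,e)\}\bigr)\bigr]$,
\end{enumerate}
where $\chi(x,e)$ is
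$$\QF\bigl((B_{ji}\sm\{e\})\cup\{x\}\bigr)\land
\exists^Iz_1\cdots\exists^Iz_{2q+1}\,
\bigl[\vec z\text{ distinct}\land\QF\bigl((B_{ij}\sm\vec z)\cup\{e\}\bigr)\bigr].$$

Suppose that all arcs have measure $t$ and all $R_i$ are infinite sets of
atoms. Then $\exists^I$ is ordinary quantification over $R_i$, and (T1) and
(T2) hold. Each color has arbitrarily light atoms. For (T3), choose $e$ lighter
than $x$, and then tuples $\vec y$ and $\vec z$ each of total weight less than
$w(e)$.

Conversely, assume $\fm{Tight}$, and let $\eta$ be the largest excess of an
arc. Suppose that $\eta>0$. By \eqref{zero}, some arc $I$ has
$\ex(I)<-\eta/q$. Let $I$ miss $R_i$. Since $\D(I)<t$, the quantifier
$\exists^I$ always supplies a witness in $R_i$. By (T2), $R_i$ is nonempty. By
(T1), all its points weigh more than $\eta/q$. So $R_i$ is finite and has a
lightest point $x$, whose weight $\delta$ satisfies $q\delta>\eta$.

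Apply (T3) to $x$. For the resulting $\vec y$,
$$\D(B_{ij}\sm\vec y)\le t+\eta-q\delta<t,$$
so some $e\in R_j$ satisfies $\chi(x,e)$. The first conjunct of $\chi$ gives
$w(e)<\delta+\eta$. The second gives $(2q+1)\delta<w(e)+\eta$. Together they
yield $q\delta<\eta$, a contradiction.

Hence $\eta\le0$, and all excesses vanish by \eqref{zero}. Every $R_i$ is
missed by some arc. Now (T1) says that its points are atoms, (T2) says that it
is nonempty, and (T3) implies that it has no lightest point.
\end{proof}

\begin{thm}\label{cval}
Let $s\ge1$ be finite and let $t\in(0,1-2^{-s}]$ be rational. Countable and
unrestricted satisfiability of F-sentences of $\lL_s$ are $\Sigma^1_1$-hard.
\end{thm}

\begin{proof}
Translate weight formulas into F-formulas by reading $\forall^+$ as $\forall$
relativized to the appropriate $R_i$, and replacing
\begin{align*}
w(X)\ge w(e)&\quad\text{by}\quad
\forall z\in R_0\sm X\ \QF((B_{10}\sm\{e\})\cup X\cup\{z\}),\\
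w(X)\le w(e)&\quad\text{by}\quad
\forall f\in R_1\sm\{e\}\ \QF((B_{01}\sm X)\cup\{e,f\}),\\
\exists x\,\psi&\quad\text{by}\quad\QF(B_{10}\cup\{x\in R_0:\psi\}),\\
\exists e\,\psi\text{ and }\exists^+e\,\psi&\quad\text{by}\quad
\QF(B_{01}\cup\{e\in R_1:\psi\}),
\end{align*}
with fresh variables $z,f$. If $\fm{Tight}$ holds, the arcs have measure $t$,
and $R_0,R_1$ consist of atoms whose weights have infimum $0$. Every
translation is then equivalent to its original.

Let $\psi(\vec a)$ say that the named points are distinct, that $\fm{Tight}$
holds, and that the translations of (W1)--(W6) hold. If $\fm{Name}(\psi)$ has
any model, the machine has a recurring run by Lemmas~\ref{naming}(a),
\ref{tight}, and~\ref{sound}.

Conversely, a recurring run gives the countable model of Lemma~\ref{complete}.
It satisfies (W6) by \eqref{strong}, and $\fm{Tight}$ by property (i). By
property (ii) and Lemma~\ref{naming}(b), it satisfies $\fm{Name}(\psi)$. Apply
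Proposition~\ref{machines}.
\end{proof}

\begin{proof}[Proof of the Main Theorem]
Take $t=1-\epsilon$ for satisfiability. For validity, take $t=\epsilon$ and
pass to complements. For $s=0$, combine Theorems~\ref{fmp}, \ref{compact},
and~\ref{pure}.

For $s\ge1$, the upper bounds are Proposition~\ref{easy} and
Theorem~\ref{compact}. The finite lower bounds are inherited from
Theorem~\ref{pure}, and the others are Theorems~\ref{csat} and~\ref{cval}. For
$s=\omega$, apply Theorem~\ref{cval} to a sufficiently large finite
sublanguage.
\end{proof}

\section{Future Work}\label{sec:future}

\subsection{Large $\epsilon$ with Few Predicates}
We have not determined the complexity of countable or unrestricted validity
when $1\le s<\omega$ and $\epsilon>1-2^{-s}$. Our results show only that these
problems are $\Pi^0_1$-hard and lie in $\Pi^1_1$. The assumption is used once,
in Lemma~\ref{tight}, to ensure that every arc misses a whole set $R_i$. One
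might try to remove it by defining additional colors from the weights.

\subsection{The Decidable Case}
The algorithm for unrestricted satisfiability in $\lL_0$ runs two searches in
parallel, and our proof gives no explicit bound on its running time. Is the
problem elementary? A first step would be an explicit bound on the number of
atoms that a satisfiable E-sentence needs when diffuse mass is allowed. By
Theorem~\ref{pure}, there is no computable bound when it is forbidden.

\end{document}
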